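# Tukey depth, normality and folding for fuzzy random variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A normal fuzzy random variable is a fixed fuzzy set $A$ displaced by a normal random vector. We ask whether such a variable, with non-singular covariance, is determined by its Tukey depth function. We show that the depth determines the one-dimensional distributions of its support function, and we relate the remaining freedom to a geometric property of $A$, which we call foldability. If $A$ is foldable, the same depth function belongs to a symmetric variable whose independent observations almost surely have different shapes. If $A$ is not foldable and its summands span a finite-dimensional space, the depth determines the distribution. On the line, the answer is positive only when $A$ is a crisp point. Among compact convex sets in the plane, it is positive exactly for points and triangles. For a full-dimensional polytope, it is positive exactly when a positive semidefinite completion problem for the facet normals has a unique solution.

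*Keywords:* Fuzzy random variable; Tukey depth; Normality; Cramér–Wold theorem; Minkowski summand

## 1. Introduction

In 1985, Puri and Ralescu [16] called a fuzzy random variable normal if its support function is a Gaussian process. They proved that such a variable has the form $A+\xi$, with $A$ a fixed fuzzy set and $\xi$ a normal random vector. Lyashenko [13] and Vitale [21] had obtained the corresponding result for random sets. Normal fuzzy data therefore vary in position and never in shape.

González-De La Fuente, Nieto-Reyes and Terán [6] extended Tukey's halfspace depth to fuzzy data. They later studied its maximizers [9] and its continuity [10], and proposed further depths [7,8]. For random vectors, it is a classical problem whether the Tukey depth determines the distribution. It does among empirical distributions [20], and it does for distributions with smooth depth contours, such as the normal [11]. In general it does not [15].

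We ask the question for the basic fuzzy model. *If a fuzzy random variable has the same Tukey depth function as $A+\xi$, must it be normal?* In other words, can the depth certify that all observations have the same shape?

The treatment of symmetry in [6] suggests a second question. There, a variable is called $F$-symmetric if each single value of its support function is symmetrically distributed. For crisp points this is ordinary symmetry, by the Cramér–Wold theorem. One can define $F$-normality in the same way, and ask whether it is enough for the conclusion of Puri and Ralescu.

We prove that, for non-singular covariance, the two questions are equivalent (Theorem 3.2). The answer depends on the mean $A$. Suppose that $A$ is a polygon, and draw its outer normals as creases issuing from one point of a sheet of paper. The answer is negative precisely when the sheet can be folded along those creases. We define foldings for every fuzzy set and prove the following.

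- If $A$ is foldable, the depth does not determine $A+\xi$, even among variables satisfying both symmetry notions of [6] (Theorem 5.1).
- The converse holds when the summands of $A$ span a finite-dimensional space, when $A$ is a fuzzy subset of the line, and when $A$ is a compact convex set in the plane (Theorem 5.3).
- Points and triangles are the only planar compact convex sets which are not foldable (Theorem 4.6). In dimension at least three, most compact convex sets, in the Baire sense, are not foldable. Every fuzzy set with a Lipschitz membership function is foldable.

We do not know whether the converse holds for every fuzzy set.

The closest earlier work known to us is by Diaye, Koshevoy and Molchanov [4]. They observe that the one-dimensional distributions of the support function need not determine a random convex set, and they recover uniqueness under comonotonicity. We make no assumption on dependence: uniqueness is forced by the geometry of the mean. Aletti and Bongiorno [1] characterize random translations of a fuzzy set by a different route, based on Hukuhara differences. The principle that polynomial identities among projections obstruct Cramér–Wold uniqueness appears in [3]. In our problem the relevant identities are sums of squares, and for polytopes they lead to single-vertex origami [19] and universal rigidity [12].

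Section 2 fixes notation. Section 3 introduces $F$-normality, and Section 4 studies foldings. The characterization results are in Section 5. Proofs are collected in Section 6, and Section 7 has closing comments.

## 2. Preliminaries and notation

### 2.1. Fuzzy sets and support functions

Let $\mathcal F_c(\mathbb R^p)$ be the class of functions $A:\mathbb R^p\to[0,1]$ whose levels $A_\alpha=\{A\ge\alpha\}$, $\alpha\in(0,1]$, and $A_0=\operatorname{cl}\{A>0\}$ are non-empty, compact and convex. We call them fuzzy sets. The indicator $I_K$ of a compact convex set $K$ is called *crisp*. Sums and linear images are taken level by level, and $A+x$ stands for $A+I_{\{x\}}$.

The support function of $A$ is
$$s_A(u,\alpha)=\max_{x\in A_\alpha}\langle x,u\rangle,\qquad (u,\alpha)\in\mathbb S^{p-1}\times[0,1].$$
That of a compact convex set $K$ is written $h_K$. Functions of $u\in\mathbb S^{p-1}$ are extended to $\mathbb R^p$ by positive homogeneity.

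A function is the support function of a fuzzy set if and only if it is sublinear in $u$ and, in $\alpha$, non-increasing, left-continuous on $(0,1]$ and right-continuous at $0$ (see [5]). Support functions form a convex cone, and $s_{A+B}=s_A+s_B$. We use the metric $d_\infty(A,B)=\sup|s_A-s_B|$.

We write $\mathcal L$ for the space of functions $(u,\alpha)\mapsto\langle x,u\rangle$, $x\in\mathbb R^p$. Thus $B$ is a translate of $A$ if and only if $s_B-s_A\in\mathcal L$.

### 2.2. Fuzzy random variables and the Tukey depth

A fuzzy random variable is a map $\mathcal X$ from a probability space to $\mathcal F_c(\mathbb R^p)$ such that every $s_{\mathcal X}(u,\alpha)$ is a random variable. It has mean $A$ if $E\,s_{\mathcal X}=s_A$. The Tukey depth of $U\in\mathcal F_c(\mathbb R^p)$ is [6, Definition 6.1]
$$D_{FT}(U;\mathcal X)=\inf_{u,\alpha}\ \min\big\{P(s_{\mathcal X}(u,\alpha)\le s_U(u,\alpha)),\ P(s_{\mathcal X}(u,\alpha)\ge s_U(u,\alpha))\big\}.$$
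It is unchanged when the same invertible affine map is applied to $U$ and $\mathcal X$ [6, Theorem 6.6].

Put $\Delta=s_{\mathcal X}-s_A$. Following [6, Section 4], $\mathcal X$ is *$F$-symmetric* about $A$ if each $\Delta(u,\alpha)$ is symmetric about $0$. It is *(mid, spr)-symmetric* about $A$ if each of the variables $\Delta(u,\alpha)\pm\Delta(-u,\alpha)$ is symmetric about $0$.

### 2.3. Basic facts about convex sets

The following facts can be found in [17].

Identify functions on $\mathbb S^1$ with $2\pi$-periodic functions. A continuous $h$ is a support function if and only if the distribution $h''+h$ is a non-negative measure. Suppose that $K\subset\mathbb R^2$ has interior points. Then $\int_0^{2\pi}h_K>0$ and $\int_0^{2\pi}(h_K^2-h_K'^2)=2\operatorname{area}(K)$. Moreover, the support of $S_K=h_K''+h_K$ has at least four points unless $K$ is a triangle. Triangles and segments are always non-degenerate in this paper.

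A compact convex set $K$ is *indecomposable* if all its Minkowski summands have the form $\lambda K+x$ with $\lambda\ge0$. Points and triangles are indecomposable. For $p\ge3$, the indecomposable sets form a dense $G_\delta$ set in the Hausdorff metric [17, Section 3.2].

The normal cones $N_x$ at the vertices $x$ of a polytope have interior points and cover $\mathbb R^p$. If the polytope is full-dimensional, $N_x\cap N_y$ is generated by the outer normals of the facets containing both $x$ and $y$. This includes the case $x=y$.

## 3. $F$-normality for fuzzy random variables

In view of [16], we call $\mathcal X$ *normal* if $\mathcal X=A+\xi$ almost surely for a fuzzy set $A$ and a normal random vector $\xi$.

**Definition 3.1.** Let $A\in\mathcal F_c(\mathbb R^p)$ and let $\Sigma$ be a positive semidefinite matrix. A fuzzy random variable $\mathcal X$ is *$F$-normal with parameters $(A,\Sigma)$* if, for each $(u,\alpha)$,
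$$s_{\mathcal X}(u,\alpha)\sim\mathcal N\big(s_A(u,\alpha),\langle u,\Sigma u\rangle\big).$$

No condition is placed on joint distributions. The Tukey depth uses only these one-dimensional distributions, and keeps only an infimum over them. In the normal case, taking the infimum loses no information.

**Theorem 3.2.** *Let $\Sigma$ be positive definite and $\xi\sim\mathcal N(0,\Sigma)$. A fuzzy random variable $\mathcal X$ satisfies*
$$D_{FT}(U;\mathcal X)=D_{FT}(U;A+\xi)\quad\text{for all }U\in\mathcal F_c(\mathbb R^p)\tag{1}$$
*if and only if it is $F$-normal with parameters $(A,\Sigma)$.*

**Definition 3.3.** For positive definite $\Sigma$, the fuzzy set $A$ is *identifiable for $\Sigma$* if every fuzzy random variable satisfying (1), on any probability space, has the distribution of $A+\xi$.

By Theorem 3.2, this means that every $F$-normal variable with parameters $(A,\Sigma)$ is normal.

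The quadratic form of the variance in Definition 3.1 is sometimes automatic.

**Proposition 3.4.** *Suppose that $\mathcal X$ has mean $A$, that $A_1$ is a polytope, and that each $s_{\mathcal X}(u,\alpha)$ has a possibly degenerate normal distribution. Then $\mathcal X$ is $F$-normal.*

## 4. Foldable fuzzy sets

Let $V(A)$ be the set of functions $f:\mathbb S^{p-1}\times[0,1]\to\mathbb R$ such that $s_A+\varepsilon f$ and $s_A-\varepsilon f$ are support functions of fuzzy sets for some $\varepsilon>0$. It is the vector space spanned by the support functions of the summands of $A$, and it contains $\mathcal L$. We say that $A$ has *finite type* if $\dim V(A)<\infty$.

**Definition 4.1.** A *folding* of $A$ is a finite family $\mathbf f=(f_1,\dots,f_m)$ of elements of $V(A)$, not all in $\mathcal L$, such that
$$f_1^2+\dots+f_m^2=1\quad\text{on }\mathbb S^{p-1}\times[0,1].$$
The fuzzy set $A$ is *foldable* if it has a folding. A compact convex set $K$ is foldable if $I_K$ is.

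**Example 4.2.** A segment parallel to the first axis has the folding $(|u_1|,u_2,\dots,u_p)$, which folds $\mathbb R^p$ along a hyperplane. Since $V(B)\subseteq V(B+C)$, a fuzzy set with a foldable summand is foldable. This covers all prisms and all zonotopes other than points.

**Proposition 4.3.** *The fuzzy set $A$ is foldable in each of the following cases.*

*(a) $p=1$ and $A$ is not a crisp point.*

*(b) The membership function $A$ is Lipschitz on $\mathbb R^p$.*

*(c) $\operatorname{cl}\bigcup_{\alpha>\gamma}A_\alpha\subset\operatorname{int}A_\gamma$ for some $\gamma\in(0,1)$.*

*(d) $p\ge2$ and $A=I_K$, where $h_K$ is of class $C^2$ with Hessian of rank $p-1$ on some non-empty open cone.*

Call $A$ *polytopal* if there are $0=\alpha_0<\dots<\alpha_k=1$ such that $A_\alpha$ is a fixed polytope on each $(\alpha_{i-1},\alpha_i]$.

**Proposition 4.4.** *(a) Polytopal fuzzy sets have finite type.*

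*(b) If $K$ is indecomposable, then $I_K$ has finite type, and it is foldable only if $K$ is a segment.*

The next result explains the terminology.

**Theorem 4.5.** *Let $K\subset\mathbb R^p$ be a full-dimensional polytope with outer facet normals $n_1,\dots,n_k$, and let $G^0=(\langle n_i,n_j\rangle)_{i,j}$. The following are equivalent.*

1. *$K$ is foldable.*
2. *Some non-linear map $\mathbb R^p\to\mathbb R^m$ agrees with a linear isometry on each vertex normal cone of $K$.*
3. *Some positive semidefinite matrix $G\ne G^0$ satisfies $G_{ij}=G^0_{ij}$ whenever facets $i$ and $j$ share a vertex, including $i=j$.*

*If $p\ge 2$ and the edges of the triangular $2$-faces of $K$ connect all its vertices, then $K$ is not foldable.*

Uniqueness of the completion in condition 3 is the spherical form of universal rigidity studied in [12].

For polygons, condition 2 describes origami with one vertex, for which see [19]. A general planar convex set may have no edges, and $S_K$ may be singular, so that there is neither a crease nor a smooth piece to bend. The classification is nevertheless simple.

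**Theorem 4.6.** *A compact convex set in $\mathbb R^2$ is foldable if and only if it is neither a point nor a triangle.*

**Example 4.7.** The regular tetrahedron, octahedron and icosahedron are not foldable, since their faces are triangles. For the cube and the regular dodecahedron, the unit normals of two distinct facets with a common vertex have inner product $c=0$ and $c=1/\sqrt5$, respectively. The matrix with $1$ on the diagonal and $c$ elsewhere is positive definite, whereas $G^0$ has rank $3$. These two solids are therefore foldable.

**Example 4.8.** Foldability is not a combinatorial property, and it can fail without any triangular face. Let $c=3/4$ and, with indices modulo $6$, put
$$K=\{(x,y)\in\mathbb R_+^6\times\mathbb R_+^6:\ x_i+y_i=1+c(x_{i-1}+y_{i+1})\text{ for all }i\}.$$
Adding the equations shows that $K$ is bounded. The coordinates $x_i$ and $y_i$ never vanish together. If one member of each pair is set to zero, the others satisfy $z=\mathbf 1+cMz$ with $M$ column-stochastic. This system has a unique solution, and the solution is positive. Hence $K$, viewed in its affine hull, is combinatorially a $6$-cube with facets $x_i=0$ and $y_i=0$.

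Let $-a_i$ and $-b_i$ be the gradients of $x_i$ and $y_i$ in the affine hull, so that $a_i,b_i$ are outer normals. The equations give, for every $v\in\mathbb R^6$,
$$\sum_i(v_i-cv_{i+1})a_i+\sum_i(v_i-cv_{i-1})b_i=0.$$
A positive semidefinite completion $G$ can differ from $G^0$ only at the pairs $(a_i,b_i)$, say by $\delta_i$. Evaluating it on the coefficients above gives
$$\sum_i\delta_i(v_i-cv_{i+1})(v_i-cv_{i-1})\ge0.$$
The choice $v_{k-j}=c^j$, $j=0,\dots,5$, leaves only $\delta_k(1-c^6)(1-c^2)$, so every $\delta_k\ge0$. Adding the inequalities for $v_j=\cos(j\pi/3)$ and $v_j=\sin(j\pi/3)$ gives
$$0\le(1-c-c^2/2)\sum_i\delta_i=-\frac1{32}\sum_i\delta_i.$$
Thus $G=G^0$. Unlike the standard cube, $K$ is not foldable.

## 5. Characterization of normality by the Tukey depth

A folding allows the shape of the data to vary without affecting any one-dimensional distribution. Normality plays no part in this.

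**Theorem 5.1.** *Let $A$ be foldable and let $\xi$ be a random vector with a continuous density. There is a fuzzy random variable $\mathcal X$ with the following properties.*

*(a) $s_{\mathcal X}(u,\alpha)$ and $s_{A+\xi}(u,\alpha)$ have the same distribution for every $(u,\alpha)$.*

*(b) For every fuzzy set $B$, the probability that $\mathcal X$ is a translate of $B$ is zero.*

*(c) If $\xi$ is centrally symmetric about $0$, then $\mathcal X$ is both $F$-symmetric and (mid, spr)-symmetric about $A$.*

By (a), $\mathcal X$ and $A+\xi$ have the same Tukey depth. They also have the same projection depth [8] and the same modified and fuzzy simplicial depths [7], since these too depend only on the distributions in (a). By (b), almost surely no two members of a random sample from $\mathcal X$ are translates of each other.

In the opposite direction, two moments suffice.

**Theorem 5.2.** *Let $A$ have finite type and not be foldable. Suppose that $\mathcal X$ has mean $A$ and that $\operatorname{Var}s_{\mathcal X}(u,\alpha)=\langle u,\Sigma u\rangle$ for all $(u,\alpha)$, with $\Sigma$ positive semidefinite. Then $\mathcal X=A+\eta$ almost surely for some random vector $\eta$.*

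These results combine into our main theorem.

**Theorem 5.3.** *Let $\Sigma$ be positive definite. A foldable fuzzy set is not identifiable for $\Sigma$. In each of the following cases, $A$ is identifiable for $\Sigma$ if and only if it is not foldable:*

*(i) $A$ has finite type;*

*(ii) $p=1$;*

*(iii) $p=2$ and $A$ is crisp.*

**Corollary 5.4.** *The following hold for every positive definite $\Sigma$.*

*(a) For $p=1$, the identifiable fuzzy sets are the crisp points.*

*(b) For $p=2$, $I_K$ is identifiable if and only if $K$ is a point or a triangle.*

*(c) A full-dimensional polytope is identifiable if and only if condition 3 of Theorem 4.5 fails.*

*(d) For $p\ge3$, $I_K$ is identifiable for all $K$ in a dense $G_\delta$ set of compact convex sets.*

*(e) For every $p$, the non-identifiable fuzzy sets include all those with Lipschitz membership function, and a dense open subset of $(\mathcal F_c(\mathbb R^p),d_\infty)$.*

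For polytopal means, we can say exactly when joint normality may be dropped from the theorem of Lyashenko, Vitale, Puri and Ralescu. No assumption on variances is needed.

**Corollary 5.5.** *A polytopal fuzzy set $A$ is not foldable if and only if every fuzzy random variable $\mathcal X$ with mean $A$, for which each $s_{\mathcal X}(u,\alpha)$ is normally distributed, is normal.*

**Remark 5.6.** Let $\xi$ have a continuous density and finite second moments. In cases (i)–(iii), the proof of Theorem 5.3 shows that the distributions of the variables $s_{A+\xi}(u,\alpha)$ determine that of $A+\xi$, among all fuzzy random variables, if and only if $A$ is not foldable.

**Example 5.7.** Continuity cannot replace the Lipschitz condition in Corollary 5.4(e). Identify $\mathbb R^2$ with $\mathbb C$, let $T$ be the triangle whose vertices are the cube roots of unity, and set
$$A_\alpha=e^{(-\sqrt3+i)\alpha}\,T,\qquad\alpha\in[0,1].$$
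Let $\beta\le\alpha$ and let $n$ be a unit outer normal to a side of $A_\beta$. Then $h_{A_\alpha}(n)=e^{-\sqrt3\beta}g(\alpha-\beta)$, where $g(t)=e^{-\sqrt3t}\cos(t-\pi/3)$. Since $g'(t)=-2e^{-\sqrt3t}\sin t$,
$$0<h_{A_\beta}(n)-h_{A_\alpha}(n)\le(\alpha-\beta)^2\qquad(\beta<\alpha).\tag{2}$$
Hence $A_\alpha\subset\operatorname{int}A_\beta$, and these triangles are the levels of a fuzzy set $A$. Each set $\{A>\beta\}$ is open, so the membership function is continuous.

Let $\mathcal X$ be $F$-normal with mean $A$. Theorem 5.2, applied to each level, gives $\mathcal X_\alpha=A_\alpha+\eta_\alpha$ almost surely. The inclusion $\mathcal X_\alpha\subseteq\mathcal X_\beta$ and (2) bound $\langle\eta_\alpha-\eta_\beta,n\rangle$ by $(\alpha-\beta)^2$ for three unit vectors at mutual angles $2\pi/3$. Therefore $\|\eta_\alpha-\eta_\beta\|\le2(\alpha-\beta)^2$ almost surely. Subdividing $[\beta,\alpha]$ gives $\eta_\alpha=\eta_\beta$ almost surely. Rational levels determine a fuzzy set, so $\mathcal X=A+\eta_0$. Thus $A$ is identifiable for every positive definite $\Sigma$.

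## 6. Proofs

**Proof of Theorem 3.2.** $F$-normality implies (1) by the definition of the depth. For the converse, affine invariance and the identity $s_{MA}(u,\alpha)=s_A(M^Tu,\alpha)$ allow us to assume that $\Sigma$ is the identity. Let $\bar\Phi$ be the standard normal survival function and put $\Delta=s_{\mathcal X}-s_A$. Then (1) reads
$$D_{FT}(U;\mathcal X)=\bar\Phi(d_\infty(U,A)).\tag{3}$$
Fix $t>0$. Taking $U=A\pm tu$ gives, for all $(u,\alpha)$,
$$P(\Delta(u,\alpha)\ge t)\ge\bar\Phi(t),\qquad P(\Delta(u,\alpha)\le-t)\ge\bar\Phi(t).\tag{4}$$
Consequently, for any fuzzy set $U$,
$$\begin{aligned}P(s_{\mathcal X}\ge s_U)&\ge\bar\Phi(t)\quad\text{at each }(u,\alpha)\text{ where }s_U-s_A\le t,\\ P(s_{\mathcal X}\le s_U)&\ge\bar\Phi(t)\quad\text{at each }(u,\alpha)\text{ where }s_U-s_A\ge-t.\end{aligned}\tag{5}$$
Fix $u_0\in\mathbb S^{p-1}$ and $\alpha_0\in(0,1]$. If a tail of $\Delta(u_0,\alpha_0)$ is too heavy, we construct $U$ with $D_{FT}(U;\mathcal X)\ge\bar\Phi(t)$ and $d_\infty(U,A)>t$, contradicting (3).

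*Step I: $P(\Delta(u_0,\alpha_0)>t)\le\bar\Phi(t)$.* Suppose otherwise. By continuity in $u$ and Fatou's lemma, there are $\gamma>0$ and an open neighbourhood $O$ of $u_0$ in the sphere such that
$$P(\Delta(u,\alpha_0)>t+\gamma)>\bar\Phi(t)\qquad(u\in O).$$
Decrease $\gamma$ so that $(t+\gamma)\langle u,u_0\rangle\le t$ outside $O$. Choose $a\in A_{\alpha_0}$ maximizing $\langle\cdot,u_0\rangle$, and put $x=a+(t+\gamma)u_0$. Define $U_\alpha=\operatorname{conv}(A_\alpha\cup\{x\})$ for $\alpha\le\alpha_0$, and $U_\alpha=A_\alpha$ otherwise.

Then $s_U\ge s_A$ and $d_\infty(U,A)\ge t+\gamma$. For $\alpha\le\alpha_0$ we have $\langle x,u\rangle\le s_A(u,\alpha)+(t+\gamma)\langle u,u_0\rangle$. So $s_U-s_A>t$ at $(u,\alpha)$ requires $\alpha\le\alpha_0$, $u\in O$ and $s_U(u,\alpha)=\langle x,u\rangle$. At such a point,
$$P(s_{\mathcal X}(u,\alpha)\ge\langle x,u\rangle)\ge P\big(s_{\mathcal X}(u,\alpha_0)\ge s_A(u,\alpha_0)+t+\gamma\big)>\bar\Phi(t).$$
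Together with (5), this gives $D_{FT}(U;\mathcal X)\ge\bar\Phi(t)$, a contradiction.

*Step II: $P(\Delta(u_0,\alpha_0)<-t)\le\bar\Phi(t)$.* Translate $A$ and $\mathcal X$ so that the origin belongs to $A_1$ and minimizes $\langle\cdot,u_0\rangle$ there. Then $s_A(-u_0,1)=0$ and $0\le s_A\le R$ for some $R$. Put $w=s_A(u_0,\alpha_0)$.

If $w=0$, then $\Delta(-u_0,1)\ge-s_{\mathcal X}(u_0,1)\ge-\Delta(u_0,\alpha_0)$, and Step I at $(-u_0,1)$ gives the claim.

Let $w>0$ and suppose that the claim fails. By left-continuity in $\alpha$ and Fatou's lemma, there are $\alpha_1\in(0,\alpha_0)$, $\gamma\in(0,w)$ and an open neighbourhood $O$ of $u_0$ such that
$$P(s_{\mathcal X}(u,\alpha_1)<w-\gamma-t)>\bar\Phi(t)\qquad(u\in O).\tag{6}$$
Choose $\varepsilon\in(0,1)$ so small that $\varepsilon R<t$ and that $\langle u,u_0\rangle>1-\varepsilon R/t$ implies $u\in O$. Put $t'=t-\varepsilon(w-\gamma)\in(0,t)$ and $W=(1-\varepsilon)A-t'u_0$. Then
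$$s_W-s_A=-\varepsilon s_A-t'\langle u,u_0\rangle\le t,$$
and this difference equals $-t-\varepsilon\gamma$ at $(u_0,\alpha_0)$.

Define $U_\alpha=\operatorname{conv}(W_\alpha\cup A_\alpha)$ for $\alpha\le\alpha_1$, and $U_\alpha=W_\alpha$ otherwise. Then $s_U-s_A\le t$ and $d_\infty(U,A)>t$.

Suppose that $s_U-s_A<-t$ at $(u,\alpha)$. Then $\alpha>\alpha_1$ and $\varepsilon s_A(u,\alpha)+t'\langle u,u_0\rangle>t$. This forces both $u\in O$ and $s_A(u,\alpha)>w-\gamma$. Hence
$$s_U(u,\alpha)>(1-\varepsilon)(w-\gamma)-t'=w-\gamma-t.$$
Since $s_{\mathcal X}(u,\alpha)\le s_{\mathcal X}(u,\alpha_1)$, inequality (6) gives $P(s_{\mathcal X}(u,\alpha)\le s_U(u,\alpha))>\bar\Phi(t)$. With (5), we again contradict (3).

By (4), Steps I and II, and the continuity of $\bar\Phi$, the variable $\Delta(u_0,\alpha_0)$ is standard normal. The case $\alpha_0=0$ follows by right-continuity. ∎

We will use twice the bound
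$$|s_{\mathcal X}(u,\alpha)|\le\max_{x\in\mathcal X_0}\|x\|\le\sum_{i=1}^p\big(|s_{\mathcal X}(e_i,0)|+|s_{\mathcal X}(-e_i,0)|\big),\tag{7}$$
where $\|u\|=1$ and $e_1,\dots,e_p$ is the canonical basis.

**Proof of Proposition 3.4.** Let $N$ be the normal cone at a vertex of $A_1$. For $u,v\in N$, the non-negative variable $s_{\mathcal X}(u,1)+s_{\mathcal X}(v,1)-s_{\mathcal X}(u+v,1)$ has mean zero. By continuity, it almost surely vanishes for all $u,v\in N$ at once. Thus $s_{\mathcal X}(\cdot,1)=\langle\eta,\cdot\rangle$ on $N$ for a random vector $\eta$. Being a gradient of the support function, $\eta$ belongs to $\mathcal X_1$.

By (7), the function $u\mapsto Ee^{\langle\eta,u\rangle}$ is finite, and hence real analytic, on $\mathbb R^p$. On $N$ it equals $\exp(\langle E\eta,u\rangle+\langle u,\Sigma u\rangle/2)$, where $\Sigma=\operatorname{Cov}\eta$. The equality extends to $\mathbb R^p$, so $\eta$ is normal.

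Finally, $\langle\eta,u\rangle\le s_{\mathcal X}(u,\alpha)$ almost surely. Two almost surely ordered normal variables have ordered quantiles, and therefore equal variances. Hence $\operatorname{Var}s_{\mathcal X}(u,\alpha)=\langle u,\Sigma u\rangle$. ∎

**Proof of Proposition 4.3.** *(a)* The values of $e(u,\alpha)=u\,s_A(u,\alpha)$, $u=\pm1$, are the endpoints of the levels. So $e$ is not constant. Choose $\kappa>0$ with $\kappa\operatorname{diam}A_0<2\pi$, and put $\mathbf f=(u\cos\kappa e,\,u\sin\kappa e)$.

For $\varepsilon\kappa<1$, the function $s_A\pm\varepsilon f_1$ is the support function of the image of $A$ under the increasing homeomorphism $x\mapsto x\pm\varepsilon\cos\kappa x$. The same argument applies to $f_2$. Since $(\cos\kappa e,\sin\kappa e)$ is not constant, $f_1$ and $f_2$ are not both in $\mathcal L$.

*(b), (c)* Take $\varphi(\alpha)=\alpha$ in case (b), and $\varphi=I_{(\gamma,1]}$ in case (c). For some $c>0$,
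$$s_A(u,\beta)-s_A(u,\alpha)\ge c\,(\varphi(\alpha)-\varphi(\beta))\qquad(\beta<\alpha,\ \|u\|=1).$$
In case (c) this follows from compactness. In case (b), with Lipschitz constant $L$, every point within $(\alpha-\beta)/L$ of $A_\alpha$ belongs to $A_\beta$.

Put $\mathbf f=(u\cos\varphi,\,u\sin\varphi)\in\mathbb R^{2p}$. Each $s_A\pm cf_j$ is sublinear in $u$, non-increasing in $\alpha$, and has the required one-sided continuity. As $\mathbf f$ depends on $\alpha$, it is a folding.

*(d)* Use the same formula with a smooth non-zero $\varphi:\mathbb S^{p-1}\to[0,1]$ supported in a small closed cap inside the given cone. Each $f_j$ is a linear function plus a smooth function supported in the cap. On the cap, the Hessian of $h_K$ restricted to $u^\perp$ is uniformly positive definite. For small $\varepsilon$, the function $h_K\pm\varepsilon f_j$ is therefore locally convex away from the origin, and hence convex. The map $\mathbf f$ equals $(u,0)$ on an open set but not everywhere, so it is not linear. ∎

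**Proof of Proposition 4.4.** *(a)* Let $s_A\pm\varepsilon f$ be support functions. Their sum is $2s_A$. Two non-increasing functions with constant sum are constant, and two convex functions with linear sum are affine. Hence, on each $(\alpha_{i-1},\alpha_i]$, the function $f$ is independent of $\alpha$ and linear on each vertex normal cone of that level. Such functions form a finite-dimensional space.

*(b)* The summands of $I_K$ are crisp, so $V(I_K)=\mathbb Rh_K+\mathcal L$. If $K$ is a point, this space is $\mathcal L$ and there is no folding.

Let $\dim K\ge2$, and suppose that $f_j=\lambda_jh_K+\langle a_j,\cdot\rangle$ is a folding. Then $\sum\lambda_j^2>0$. Completing the square in $\sum f_j^2=\|u\|^2$ shows that $h^2$ is a quadratic form $q$, where $h$ is the support function of a translate of $K$.

In particular $|h(u)|=|h(-u)|$. On the dense set of directions where $h(u)+h(-u)>0$, this gives $h(u)>0$. Hence $h=\sqrt q$. Write $q=\ell_1^2+\dots+\ell_k^2$ with independent linear forms $\ell_i$, where $k=\dim K\ge2$.

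The functions $\|y\|\pm\varepsilon y_1^2/\|y\|$, with value $0$ at the origin, are convex on $\mathbb R^k$ for small $\varepsilon$. So $\ell_1^2/h$, taken as $0$ where $h=0$, belongs to $V(I_K)$. This function is even and is not a multiple of $h$, which contradicts $V(I_K)=\mathbb Rh+\mathcal L$. ∎

**Proof of Theorem 4.5.** We first recall the description of $V(I_K)$ from the theory of summands of polytopes [14,18]. By the preceding proof, its elements are independent of $\alpha$ and linear on every $N_x$.

Conversely, let $f=\langle a_x,\cdot\rangle$ on each $N_x$. For an edge $[x,y]$, the vector $a_y-a_x$ is orthogonal to the wall $N_x\cap N_y$, so it is a multiple of $y-x$. For small $\varepsilon$, the piecewise linear functions $h_K\pm\varepsilon f$ are then convex across every wall, and hence convex. So $f\in V(I_K)$.

A linear map which preserves norms on an open cone is an isometry. This proves the equivalence of 1 and 2. Denote by $T_x$ the isometry which agrees with $\mathbf f$ on $N_x$.

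Given 2, put $G_{ij}=\langle\mathbf f(n_i),\mathbf f(n_j)\rangle$. This matrix has the prescribed entries. If $G=G^0$, then $n_i\mapsto\mathbf f(n_i)$ extends to a single linear isometry, which must equal every $T_x$. This is excluded, so 3 holds.

Given 3, write $G_{ij}=\langle w_i,w_j\rangle$. For each vertex $x$, the assignment $n_i\mapsto w_i$, over the facets containing $x$, extends to a linear isometry $T_x$. The maps $T_x$ and $T_y$ agree on the generators of $N_x\cap N_y$. They therefore define a map on $\mathbb R^p$, which is not linear because $G\ne G^0$.

For the last assertion, suppose that 2 holds. Along an edge, $T_y-T_x=c_{xy}(y-x)^T$ for some $c_{xy}\in\mathbb R^m$. Let $x,y,z$ be the vertices of a triangular face. Summing around the triangle, and using the independence of two of its sides, shows that the three coefficients equal one vector $c$.

Put $b=T_x^Tc$. Since $T_x,T_y,T_z$ are isometries,
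$$bw^T+wb^T+\|c\|^2ww^T=0\qquad\text{for }w=y-x\text{ and }w=z-x.$$
Thus $b=-\|c\|^2w/2$ for two independent vectors $w$, and $c=0$. By connectedness all the $T_x$ coincide, a contradiction. ∎

The next lemma completes a prescribed height function $g$ to a curve on the unit sphere which bends only where $g''+g$ is non-zero.

**Lemma 6.1.** *Let $S$ be a non-negative, locally finite, $2\pi$-periodic measure. Let $g$ be a $2\pi$-periodic Lipschitz function with $|g''+g|\le S$ as measures and $g^2+g'^2\le1/2$ almost everywhere. Define*
$$\psi(\theta)=\int_0^\theta\frac{\sqrt{1-g^2-g'^2}}{1-g^2},\qquad z=\sqrt{1-g^2}\,e^{i\psi}.$$
*Then $f=\operatorname{Re}z$ and $f=\operatorname{Im}z$ satisfy $|f''+f|\le\sqrt2\,S$ on $\mathbb R$.*

**Proof.** First let $g$ be any smooth function with $g^2+g'^2\le1/2$. Put $r=\sqrt{1-g^2}$ and $c=\sqrt{1-g^2-g'^2}$. Then
$$r''=-\frac{gg''}{r}-\frac{g'^2}{r^3},\qquad r\psi'^2=\frac1r-\frac{g'^2}{r^3},\qquad(r^2\psi')'=c'=-\frac{g'(g''+g)}{c}.$$
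Therefore
$$z''+z=e^{i\psi}\Big(r''-r\psi'^2+r+\frac ir(r^2\psi')'\Big)=-\frac{e^{i\psi}}r\Big(g+\frac{ig'}c\Big)(g''+g).$$
As $r^2,c^2\ge1/2$ and $g^2+g'^2/c^2\le1$, we obtain $|z''+z|\le\sqrt2\,|g''+g|$.

In general, let $g_\delta=g*k_\delta$ for non-negative mollifiers $k_\delta$. Then $|g_\delta''+g_\delta|\le S*k_\delta$, and Jensen's inequality gives $g_\delta^2+g_\delta'^2\le1/2$. Since $g_\delta\to g$ uniformly and $g_\delta'\to g'$ almost everywhere, the corresponding functions $z_\delta$ converge to $z$ locally uniformly. The inequalities $\sqrt2\,S*k_\delta\pm(f_\delta''+f_\delta)\ge0$ pass to the limit in the sense of distributions. ∎

**Proof of Theorem 4.6.** Points and triangles are not foldable by Proposition 4.4(b), and segments are foldable by Example 4.2. Let $K$ be any other planar compact convex set. By Section 2.3, $V(I_K)$ consists of the continuous periodic functions $g$ with $|g''+g|\le CS_K$ for some $C$. These functions are Lipschitz. Put
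$$Q(g)=\int_0^{2\pi}(g^2-g'^2).$$
The equation $Q(g)=0$ is familiar as the small-deflection condition for a conical sheet not to stretch [2]. We show that $Q$ changes sign, and use this to close the curve of Lemma 6.1 exactly.

*Step I.* The support of $S_K$ has at least four points, so there are four disjoint arcs of positive measure. Some non-zero linear combination $\varphi$ of their indicators satisfies
$$\int\varphi\,dS_K=\int\varphi\cos\theta\,dS_K=\int\varphi\sin\theta\,dS_K=0.$$
Let $m_k$ be the Fourier coefficients of the non-zero measure $\varphi S_K$, and define
$$g_0(\theta)=\sum_{|k|\ge2}\frac{m_k}{1-k^2}e^{ik\theta}.$$
Then $g_0''+g_0=\varphi S_K$, so $g_0\in V(I_K)\setminus\mathcal L$. Parseval's identity gives $Q(g_0)<0$.

On the other hand, $Q(h_K)=2\operatorname{area}(K)>0$. Put $g_t=(1-t)g_0+th_K$ for $t\in[0,1]$. No $g_t$ belongs to $\mathcal L$, because $\int_0^{2\pi}g_t>0$ when $t>0$.

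*Step II.* For small $\varepsilon>0$, Lemma 6.1 applies to all the functions $\varepsilon g_t$, with $S$ a multiple of $S_K$. The resulting angle $\psi(2\pi)$ is continuous in $t$, and Taylor's formula gives
$$\psi(2\pi)=2\pi+\frac{\varepsilon^2}2Q(g_t)+O(\varepsilon^4).$$
Fix $\varepsilon$ so that this angle is less than $2\pi$ at $t=0$ and greater than $2\pi$ at $t=1$. For some $t$ it equals $2\pi$. The corresponding $z$ is periodic, so its real and imaginary parts belong to $V(I_K)$. Since $|z|^2+(\varepsilon g_t)^2=1$, the triple $(\operatorname{Re}z,\operatorname{Im}z,\varepsilon g_t)$ is a folding. ∎

The proof of Theorem 5.1 extracts from $\xi$ a small component with a prescribed bounded distribution. A normal vector has no non-degenerate bounded independent summand, so the scale of the component is allowed to be random.

**Lemma 6.2.** *Let $\xi$ have a continuous density on $\mathbb R^p$, let $\zeta$ be a bounded random vector in $\mathbb R^p$, and let $\varepsilon_0>0$. There is a pair $(Y,\tau)$ with values in $\mathbb R^p\times(0,\varepsilon_0]$, independent of $\zeta$, such that $Y+\tau\zeta$ has the distribution of $\xi$.*

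**Proof.** Let $\kappa_\varepsilon$ be the distribution of $\varepsilon\zeta$. Let $r\ge0$ be continuous with $0<\int r<\infty$. Choose a continuous $\chi$ with values in $[0,1]$, compactly supported in $\{r>0\}$, such that $\int\chi r\ge\frac12\int r$. Put $\rho=\chi r/2$.

Take a compact neighbourhood $C\subset\{r>0\}$ of the support of $\chi$. On $C$, the difference $r-\rho$ is bounded below by a positive constant. As $\varepsilon\to0$, the function $\rho*\kappa_\varepsilon$ converges uniformly to $\rho$ and eventually vanishes outside $C$. Hence, for some $\varepsilon\le\varepsilon_0$, the remainder $r-\rho*\kappa_\varepsilon$ is continuous and non-negative. Its integral lies between $\frac12\int r$ and $\frac34\int r$.

Start with the density of $\xi$ and iterate on the remainders. This expresses the density as $\sum_n\rho_n*\kappa_{\varepsilon_n}$ in $L^1$, with $\sum_n\int\rho_n=1$. Give $(Y,\tau)$ the distribution $\sum_n\rho_n(y)\,dy\otimes\delta_{\varepsilon_n}$. ∎

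**Proof of Theorem 5.1.** Let $\mathbf f=(f_1,\dots,f_m)$ be a folding. Adding zero components, assume $m\ge p$. The set of $z\in\mathbb R^m$ for which $s_A+\langle z,\mathbf f\rangle$ is a support function is convex, and it contains small positive and negative multiples of every basis vector. So it contains a closed ball of some radius $\varepsilon_0>0$ about the origin.

Let $Z$ be uniform on the unit ball of $\mathbb R^m$, and let $\zeta$ consist of its first $p$ coordinates. Take $(Y,\tau)$ as in Lemma 6.2, independent of $Z$. Define $\mathcal X$ by
$$s_{\mathcal X}(u,\alpha)=s_A(u,\alpha)+\langle Y,u\rangle+\tau\langle Z,\mathbf f(u,\alpha)\rangle.$$
Since $\|\tau Z\|\le\varepsilon_0$, this is a fuzzy random variable.

*(a)* Both $\mathbf f(u,\alpha)$ and $(u,0)$ are unit vectors of $\mathbb R^m$. By rotation invariance, $\langle Z,\mathbf f(u,\alpha)\rangle$ is distributed as $\langle\zeta,u\rangle$. Conditioning on $(Y,\tau)$ shows that $s_{\mathcal X}(u,\alpha)-s_A(u,\alpha)$ is distributed as $\langle Y+\tau\zeta,u\rangle$, and hence as $\langle\xi,u\rangle$.

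*(b)* The set $H=\{z:\langle z,\mathbf f\rangle\in\mathcal L\}$ is a proper subspace of $\mathbb R^m$. Given $(Y,\tau)$, the values of $Z$ for which $s_{\mathcal X}\in s_B+\mathcal L$ form either the empty set or a coset of $H$. Both have probability zero.

*(c)* If $\xi$ is symmetric, then $(-Y,\tau)$ also satisfies the conclusion of Lemma 6.2, because $\zeta$ is symmetric. We may therefore multiply $Y$ by an independent random sign. The whole process $s_{\mathcal X}-s_A$ then has the same distribution as its negative, which implies both symmetries. ∎

**Proof of Theorem 5.2.** For an event $\Gamma$, put $g_\Gamma=E[I_\Gamma s_{\mathcal X}]$. By (7) and dominated convergence, $g_\Gamma$ is the support function of a fuzzy set. So are $s_A-g_\Gamma=g_{\Gamma^c}$ and $s_A+g_\Gamma$. With $\Delta=s_{\mathcal X}-s_A$, it follows that
$$E[I_\Gamma\Delta]=g_\Gamma-P(\Gamma)s_A\in V(A).$$

Since $V(A)$ is finite-dimensional, there are points $z_1,\dots,z_k\in\mathbb S^{p-1}\times[0,1]$ and a basis $g_1,\dots,g_k$ such that $g=\sum_ig(z_i)g_i$ for every $g\in V(A)$. For each point $z$ and every event $\Gamma$, we obtain
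$$E\Big[I_\Gamma\Big(\Delta(z)-\sum_i\Delta(z_i)g_i(z)\Big)\Big]=0.$$
Thus $\Delta(z)=\sum_i\Delta(z_i)g_i(z)$ almost surely. Both sides are continuous in $u$, left-continuous in $\alpha>0$ and right-continuous at $\alpha=0$. Using countably many directions and rational levels, we see that the equality almost surely holds for all $z$ at once.

Let $\zeta_1,\dots,\zeta_m$ be an orthonormal basis of the span of the variables $\Delta(z_i)$ in $L^2(P)$. Then $\Delta=\sum_j\zeta_jf_j$ almost surely, with $f_j\in V(A)$, and
$$\sum_jf_j(u,\alpha)^2=E\,\Delta(u,\alpha)^2=\langle u,\Sigma u\rangle.$$
Choose $c>0$ so that $\mathrm{Id}-c^2\Sigma$ is positive semidefinite. The components of
$$\big(cf_1,\dots,cf_m,\ (\mathrm{Id}-c^2\Sigma)^{1/2}u\big)$$
belong to $V(A)$, and their squares add up to $1$. As $A$ is not foldable, every $f_j$ is in $\mathcal L$. Hence $\Delta\in\mathcal L$ almost surely, and $\mathcal X=A+\eta$ with $\eta=(\Delta(e_i,1))_{i=1}^p$. ∎

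**Proof of Theorem 5.3.** If $A$ is foldable, Theorem 5.1 provides a variable which satisfies (1) and is almost surely not a translate of $A$. So $A$ is not identifiable.

Suppose that $A$ is not foldable and that one of (i)–(iii) holds. In case (ii), $A$ is a crisp point by Proposition 4.3(a). In case (iii), it is a point or a triangle by Theorem 4.6. Thus $A$ has finite type in all three cases.

If $\mathcal X$ satisfies (1), it is $F$-normal by Theorem 3.2, and so $\mathcal X=A+\eta$ by Theorem 5.2. Every $\langle\eta,u\rangle$ has distribution $\mathcal N(0,\langle u,\Sigma u\rangle)$. The Cramér–Wold theorem gives $\eta\sim\mathcal N(0,\Sigma)$. ∎

**Proof of Corollary 5.4.** Parts (a)–(c) combine Theorem 5.3 with Propositions 4.3 and 4.4 and Theorems 4.5 and 4.6. For (d), the indecomposable sets with interior points form a dense $G_\delta$ set, and Proposition 4.4(b) applies to them.

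For (e), use Proposition 4.3(b) and (c). The condition
$$\min_u\Big(s_A(u,1/2)-\lim_{\alpha\downarrow1/2}s_A(u,\alpha)\Big)>0$$
is that of Proposition 4.3(c) with $\gamma=1/2$, and it is open for $d_\infty$. Any fuzzy set satisfies it after an arbitrarily small ball centred at the origin is added to the levels $\alpha\le1/2$. ∎

**Proof of Corollary 5.5.** If $A$ is not foldable, apply Proposition 3.4, Proposition 4.4(a), Theorem 5.2 and the Cramér–Wold theorem. If $A$ is foldable, Theorem 5.1 with $\xi$ standard normal gives a counterexample. ∎

## 7. Concluding remarks

For a normal fuzzy random variable with non-singular covariance, the Tukey depth recovers the mean and the distribution of the support function in each direction and at each level. Whether it also detects that the shape is constant depends on the geometry of the mean. For fuzzy numbers other than crisp points it never does, and the same holds for Lipschitz membership functions in any dimension. In those cases, agreement of population depth functions is insufficient to establish the normal model, and a check on the shapes is also needed.

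The same construction has a use in modelling. Whenever the mean is foldable, it gives fuzzy data of varying shape whose support function is exactly normal at each $(u,\alpha)$. Exact normal-theory inference for a single value $s_A(u,\alpha)$ is then available without the constant-shape restriction of [16].

Two questions remain open. The first is whether every non-foldable fuzzy set is identifiable. Without finite type, the expansion in the proof of Theorem 5.2 may be infinite, and its terms need not belong to $V(A)$. The second is whether the foldable polytopes in $\mathbb R^3$ admit a description more explicit than Theorem 4.5.
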